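\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{enumitem}
\setlist{nosep,leftmargin=3em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\vspace*{1em}\noindent\textbf{#1}.}
\newcommand{\step}[1]{\par\vspace*{0.6em}\noindent\textit{#1}.}

\begin{document}
\title{Hidden iterates cannot beat composition: tight rates for sensitivity-based private nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Last-iterate privacy accounting aims to train better models by not paying for iterates that are never published. For nonconvex objectives it has been unclear whether the best achievable accuracy really improves. Let $\theta=\sqrt d/(n\varepsilon)$, where $d$ is the dimension, $1/n$ the sensitivity, and $\varepsilon$ the privacy budget. Methods that publish every iterate reach gradient norm $\theta^{1/2}$ when gradients have low sensitivity, and $\theta^{2/3}$ when Hessians do too. The known information-theoretic lower bound is the convex one, $\theta$.

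We prove that both exponents are optimal, up to logarithmic factors, for mechanisms that protect every low-sensitivity change of the objective. The first bound is tight for $d\ge n\varepsilon$ and the second for $d\ge(n\varepsilon)^{4/5}$. The mechanism may see the entire objective, compute without limit, and release a single point. Under ordinary differential privacy, the bounds therefore apply to every algorithm that uses its dataset only through the empirical risk. The proof uses graphs of large girth to store the privacy cost of a $d$-dimensional gradient query in about $\sqrt d$ coordinates of the final model.
\end{abstract}

\section{Introduction}

A private training run usually publishes one model. The standard analysis of differentially private stochastic gradient descent (DP-SGD) nevertheless pays for every step, so the noise it prescribes grows like the square root of the number of steps. Last-iterate accounting removes much of this overhead for convex losses \cite{FMTT,AT}. Kong and Ribero \cite{KR} and Chien and Li \cite{CL} extend it to nonconvex losses, in the hope of using less noise and obtaining better models. We study the question behind this program: \emph{can hiding the iterates improve the accuracy of private nonconvex optimization?}

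There is reason to hope so. A run of $T$ steps reads $Td$ numbers from the data, while its output holds only $d$ numbers. If the privacy cost were governed by the output, the convex rate $\theta=\sqrt d/(n\varepsilon)$ should be attainable. The known rates for the gradient norm are instead $\theta^{1/2}$ for noisy gradient descent \cite{WYX} and $\theta^{2/3}$ for its variance-reduced version \cite{ABG,TC}, against a lower bound of order $\theta$ \cite{ABG}. Lowy, Ullman, and Wright \cite{LUW} describe the optimal rate as a fundamental open problem.

We close this gap in high dimension for mechanisms whose privacy comes from the sensitivity of the objective. Our lower bounds:
\begin{itemize}
\item[(i)] match, up to logarithmic factors, the rates $\theta^{1/2}$ and $\theta^{2/3}$ obtained by composition;
\item[(ii)] require only the final point to be private, and put no limit on time, memory, or the number of evaluations of the objective;
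\item[(iii)] hold for ordinary first-order stationarity, under both approximate and R\'enyi differential privacy.
\end{itemize}
They do not cover algorithms whose privacy relies on inspecting the individual losses. For those, the information-theoretic rate remains open.

\subsection{Background}

\noindent\textbf{Problem of interest}. Given a smooth objective $F:\R^d\to\R$ built from sensitive data, we want to release a point $X$ with $\|\nabla F(X)\|$ small. The main example is the empirical risk
\begin{equation}\label{eq:erm}
F(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
This is the composite problem of \cite{KR} with zero regularizer.

\head{Common terminology} A \emph{mechanism} is any map from objectives to distributions on $\R^d$. Fix a symmetric neighbor relation. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(F)\in S]\le e^\varepsilon\Pr[\mathcal M(F')\in S]+\delta$ for all neighbors $F,F'$ and events $S$. It is $(\alpha,\rho)$-RDP if the R\'enyi divergence satisfies $D_\alpha(\mathcal M(F)\|\mathcal M(F'))\le\rho$ for all neighbors. We call it \emph{$\varepsilon$-private} if it is $(\varepsilon,1/n)$-DP, or if it is $(\alpha,\varepsilon^2)$-RDP for some $\alpha>1$. The same terms apply to algorithms on datasets $(f_1,\dots,f_n)$, where neighbors differ in one loss. Such an algorithm is \emph{risk-based} if the law of its output depends only on the function \eqref{eq:erm}.

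\head{Common notation} We write $\|\cdot\|$ for Euclidean and operator norms, $D^kf$ for the $k$th derivative, and $\|f\|_{C^2}=\max_{k\le2}\sup_x\|D^kf(x)\|$. Also $s_+=\max\{s,0\}$, and throughout
\[
\theta:=\frac{\sqrt d}{n\varepsilon}.
\]

\head{DP-SGD variant} Our benchmark is Algorithm~\ref{alg}, a full-batch form of the method of \cite{ABG}. It refreshes its gradient estimate every $q$ steps. For $q=1$ it is plain noisy gradient descent.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Noisy gradient descent with $K$ phases of length $q$}\label{alg}
$X_0\gets0$\;
\For{$t=0,\dots,qK-1$}{
draw $Z_t\sim\mathcal N(0,I_d)$\;
\lIf{$q$ divides $t$}{$g_t\gets\nabla F(X_t)+\frac{\sqrt K}{n\varepsilon}Z_t$}
\lElse{$g_t\gets g_{t-1}+\nabla F(X_t)-\nabla F(X_{t-1})+\frac{\sqrt{qK}}{n\varepsilon}\|X_t-X_{t-1}\|Z_t$}
$X_{t+1}\gets X_t-g_t/2$\;}
\KwRet{$X_\tau$ for $\tau$ uniform on $\{0,\dots,qK-1\}$}
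\end{algorithm2e}

\subsection{Outline of approach}

Answering $K$ queries of dimension $d$ privately forces error about $\sqrt K\theta$ per query. The usual proof needs all $Kd$ answers in the output. We show how to incur the same cost with a much shorter output.

\step{A short answer that is expensive to release} The secret is a point $v$ on a finite $3$-regular graph of large girth. The task is to give a label, of about $\sqrt d$ coordinates, of some vertex within distance about $\sqrt d$ of $v$. A random move of $v$ tends to lead away from any nearby vertex. This drift yields a tracing attack, and the attacks on $K$ independent secrets add up as in composition (Lemma~\ref{lem:trace}).

\step{Two queries that find the answer} On a \emph{rooted} tree the task is easy, because a distant ancestor of $v$ is insensitive to small moves of $v$. Our graph has no root. However, any accurate answer to one query of dimension about $d$ determines a local root, and a second query returns an ancestor relative to that root (Lemma~\ref{lem:pointer}). Both queries have sensitivity about $1/\sqrt d$ per edge. The long first answer can then be erased.

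\step{A smooth objective} A model consists of a clock, a workspace, and $K$ slots. As the clock advances, the objective uses the workspace to write a correct label into each slot in turn, cyclically. Incorrect labels push the clock forward. Hence most labels are correct at every approximate stationary point, including every saddle point.

\subsection{Related work}

\noindent\textbf{Convex setting}. Amplification by iteration was introduced in \cite{FMTT}, and \cite{AT} showed that the privacy loss saturates on bounded domains. The optimal gradient norm is of order $\theta$, up to logarithms \cite{ABG}.

\head{Nonconvex setting} Last-iterate bounds beyond smooth convex losses appear in \cite{KR,CL,BFG}. Annamalai \cite{Ann} constructs a loss on which the last iterate of DP-SGD leaks as much as its trajectory. That result concerns one algorithm, and leaves open whether different noise or a different algorithm would do better. Table~\ref{tab} summarizes the accuracy bounds. The rate $\theta^{2/3}$ extends to second-order stationary points \cite{GLOT}. It is improved in \cite{LUW} for $d<n\varepsilon$ by an exponential-time warm start, provided that a known set of bounded diameter contains an approximate global minimizer.

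\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Source}&\textbf{Type}&\textbf{Gradient norm}&\textbf{Setting}\\
\midrule
\cite{WYX}&upper&$\theta^{1/2}$&gradient sensitivity\\
\cite{ABG,TC}&upper&$\theta^{2/3}$&gradient and Hessian sensitivity\\
\cite{LUW}&upper&$d^{1/6}\theta$&the same, with a minimizer in a bounded set\\
\cite{ABG}&lower&$\theta$&convex losses, all algorithms\\
\midrule
This work&lower&$\min\{\theta^{1/2},d^{1/4}\theta\}$&gradient sensitivity, risk-based algorithms\\
This work&lower&$\min\{\theta^{2/3},d^{1/4}\theta\}$&both sensitivities, risk-based algorithms\\
\bottomrule
\end{tabular}
\caption{Bounds with unlimited computation, omitting logarithmic factors.}\label{tab}
\end{table}

\head{Technical nuances} Several ingredients are borrowed. The contrast between rooted trees and finite graphs of large girth is familiar in coarse geometry, where the former have property~A and the latter do not \cite{Wil}. Our graph is a randomly compressed version of the homology covers that Arzhantseva, Guentner, and \v Spakula \cite{AGS} embed in Hilbert space. The attack follows the score arguments of \cite{BUV,DSSUV}. Lemma~\ref{lem:curl} is a random projection of a manifold, in the spirit of \cite{BW}.

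\head{Organization} Section~\ref{sec:main} states the results. Appendix~\ref{app:main} proves the lower bounds and Appendix~\ref{app:upper} proves the upper bounds.

\section{Accuracy bounds for private mechanisms}\label{sec:main}

Consider the following conditions on twice continuously differentiable $F,F':\R^d\to\R$.
\vspace*{0.6em}
\begin{itemize}
\item[(A1)] $F(0)-\inf F\le1$, and $\|\nabla F(x)\|\le1$ and $\|\nabla^2F(x)\|\le1$ for all $x$;
\item[(A2)] $\|\nabla F(x)-\nabla F'(x)\|\le1/n$ for all $x$;
\item[(A3)] $\|\nabla^2F(x)-\nabla^2F'(x)\|\le1/n$ for all $x$.
\end{itemize}
\vspace*{0.6em}
Mechanisms are defined on the objectives satisfying (A1). Two such objectives are \emph{first-order neighbors} if (A2) holds, and \emph{second-order neighbors} if (A2) and (A3) hold. Up to constants, swapping one Lipschitz loss in \eqref{eq:erm} gives (A2), and swapping one smooth loss gives (A3). Condition (A2) is the closeness of update operators used in amplification by iteration \cite{FMTT,KR}.

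The lower bounds come from one family of functions.

\begin{proposition}\label{prop}
There are absolute constants $C$ and $K_0$ such that the following holds. Let $d\ge C$, $\Lambda=\log^Cd$, $\varepsilon\in(0,1]$, and let $K$ be an integer with $K_0\le K\le\sqrt d/\Lambda$. Then there are finitely many $C^\infty$ functions $H_v:\R^d\to[0,\infty)$ and a symmetric relation $v\sim v'$ such that:
\begin{itemize}
\item[(a)] $H_v(0)\le\Lambda K$, and $\|\nabla H_v\|\le\Lambda\sqrt K$ and $\|\nabla^2H_v\|\le\Lambda$ everywhere;
\item[(b)] if $v\sim v'$, the gradient and Hessian of $H_v-H_{v'}$ have norm at most $\Lambda\varepsilon/\sqrt{Kd}$ everywhere;
\item[(c)] if a randomized map $v\mapsto X_v$ is $(\varepsilon,\varepsilon/\sqrt K)$-DP for $\sim$, or $(\alpha,\varepsilon^2)$-RDP for $\sim$ with some $\alpha>1$, then $\Pr[\|\nabla H_v(X_v)\|\le1]<1/2$ for some $v$.
\end{itemize}
\end{proposition}

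Rescaling this family in two ways gives the main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds whenever $d\ge C$, $\varepsilon\in(0,1]$, and $\theta\le1/C$.
\begin{itemize}
\item[(a)] If $\mathcal M$ is $\varepsilon$-private for first-order neighbors, then for some $F$ satisfying (A1), with probability greater than $1/2$,
\[
\|\nabla F(\mathcal M(F))\|\ge\frac{\min\{\theta^{1/2},\,d^{1/4}\theta\}}{\log^Cd}.
\]
\item[(b)] If $\mathcal M$ is $\varepsilon$-private for second-order neighbors, then for some $F$ satisfying (A1), with probability greater than $1/2$,
\[
\|\nabla F(\mathcal M(F))\|\ge\frac{\min\{\theta^{2/3},\,d^{1/4}\theta\}}{\log^Cd}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Consider datasets of $n$ losses that are $2$-Lipschitz and whose average satisfies (A1). Every risk-based algorithm that is $\varepsilon$-private on these datasets obeys the bound of Theorem~\ref{thm:lower}(a). If the losses must also have $2$-Lipschitz gradients, it obeys the bound of Theorem~\ref{thm:lower}(b).
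\end{corollary}

The matching upper bounds are essentially those of \cite{WYX,ABG}. We restate them to confirm that they hold for our neighbor relations.

\begin{theorem}\label{thm:upper}
Let $\theta\le1$. In both cases below, Algorithm~\ref{alg} is $(\alpha,\alpha\varepsilon^2)$-RDP for every $\alpha>1$, even if all iterates are published.
\begin{itemize}
\item[(a)] For first-order neighbors, $q=1$ and $K=\lceil1/\theta\rceil$ give $\E\|\nabla F(X_\tau)\|^2\le6\theta$.
\item[(b)] For second-order neighbors, $q=K=\lfloor\theta^{-2/3}\rfloor$ give $\E\|\nabla F(X_\tau)\|^2\le17\theta^{4/3}$.
\end{itemize}
\end{theorem}

We close with four remarks. First, dividing $\varepsilon$ by $O(\sqrt{\log n})$ makes Algorithm~\ref{alg} $(\varepsilon,1/n)$-DP \cite{Mir}. Up to logarithms, the optimal rates are therefore $\theta^{1/2}$ for first-order neighbors when $d\ge n\varepsilon$, and $\theta^{2/3}$ for second-order neighbors when $d\ge(n\varepsilon)^{4/5}$. We do not determine the rates in lower dimension.

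Second, Corollary~\ref{cor} does not depend on how privacy is proved. It covers full-batch gradient methods with arbitrary stepsizes, momentum, and stopping rules, and with noise that is correlated, non-Gaussian, or tailored to $F$. It also covers output perturbation, objective perturbation, the exponential mechanism, and their combinations. No last-iterate accountant can give any of them a better worst-case exponent in the stated ranges. Subsampling and active per-example clipping are not risk-based in general.

Third, when $n\varepsilon$ exceeds $d$ by a polynomial factor, the bound in Theorem~\ref{thm:lower}(b) is polynomially larger than the rate $d^{1/6}\theta$ of \cite{LUW}. A risk-based algorithm thus cannot attain that rate without an extra assumption such as bounded diameter.

Finally, the hard objectives are unconstrained and artificial. The results leave room for gains on structured losses.

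\appendix

\section{Derivation of main results}\label{app:main}

Let $\ell$ be an integer larger than a sufficiently large absolute constant, and set
\[
R=\lceil\sqrt\ell\,\rceil,\qquad J=\lceil3\log_2\ell\rceil,\qquad T=J+3.
\]
The notation $O(\cdot)$ hides absolute constants, and $a\lesssim b$ means $a\le J^{O(1)}b$. Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsection{Graph analysis}

\begin{lemma}\label{lem:graph}
There are absolute constants $C_0\in\mathbb N$ and $\kappa\in(0,1/50]$, a finite connected $3$-regular graph $G$ of girth at least $30\ell$, and a map $\psi$ from its vertices to the unit sphere of $\R^N$, $N=C_0\ell$, such that $\|\psi(u)-\psi(u')\|=2/\sqrt N$ for adjacent $u,u'$, and
\begin{equation}\label{eq:sep}
\|\psi(u)-\psi(u')\|\ge10\kappa\quad\text{whenever}\quad\ell\le\dist(u,u')\le10\ell.
\end{equation}
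\end{lemma}

\begin{proof}
For every $g\ge3$ there is a $3$-regular graph of girth at least $g$ with at most $2^{g+1}$ vertices \cite{ES}. Let $G_0$ be one with $g=30\ell$. Give each edge an independent uniform color in $\{1,\dots,N\}$. On a path of length $j\in[\ell,10\ell]$, the probability that at least $j/4$ edges repeat an earlier color is at most $2^j(j/N)^{j/4}\le2^{10\ell}(10/C_0)^{\ell/4}$. There are $2^{O(\ell)}$ such paths. So for large $C_0$ there is a coloring in which every such path has at least $\ell/2$ colors that occur exactly once.

Form a graph on the pairs $(u_0,x)$ with $u_0\in G_0$ and $x\in\{\pm1\}^N$, where crossing an edge of $G_0$ of color $i$ flips $x_i$. Let $G$ be a connected component, and let $\psi(u_0,x)=x/\sqrt N$. Non-backtracking walks in $G$ project to non-backtracking walks in $G_0$. Hence $G$ has girth at least $30\ell$, and its geodesics of length at most $10\ell$ project to paths. This gives \eqref{eq:sep} with $10\kappa=\sqrt{2/C_0}$.
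\end{proof}

From now on $G$ is a metric graph with unit edges, so a point of $G$ may lie inside an edge. Every ball of radius $7\ell$ is isometric to a tree.

We next assign short labels. Greedy coloring with $2^{O(R)}$ colors gives distinct colors to distinct vertices within distance $20R$. Represent each color by a random normalized sign vector in $\R^m$, where $m=O(R)$. By Hoeffding's inequality and a union bound, we obtain unit vectors $c(u)\in\R^m$ with
\begin{equation}\label{eq:coh}
|\langle c(u),c(u')\rangle|\le10^{-3}\quad\text{whenever}\quad0<\dist(u,u')\le20R.
\end{equation}
Extend $\psi$ and $c$ affinely along the edges. For $\|y\|\le2$, let $\mathcal U(y)$ be the set of vertices $u$ with $\langle y,c(u)\rangle>1/10$. For $\|y\|>2$, let $\mathcal U(y)=\emptyset$. If a ball of radius $10R$ contains $k$ elements of $\mathcal U(y)$, summing their labels gives $k/10\le2\sqrt{k+10^{-3}k^2}$. Thus
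\begin{equation}\label{eq:sparse}
\text{every ball of radius $10R$ contains at most $k_0:=700$ elements of $\mathcal U(y)$.}
\end{equation}
We say that $y$ \emph{locates} $v\in G$ if some $u\in\mathcal U(y)$ has $\dist(u,v)\le5R$.

The next lemma gives a map $Q_v$ that turns an estimate of $\psi(v)$ into a label locating $v$, and a penalty $I_v$ that checks the label.

\begin{lemma}\label{lem:pointer}
For every $v\in G$ there are $C^\infty$ maps $Q_v:\R^N\to\R^m$ and $I_v:\R^m\to[0,1]$, with $\|Q_v\|\le1$, such that:
\begin{itemize}
\item[(a)] $\|Q_v\|_{C^2}+\|I_v\|_{C^2}=O(1)$, and if $\dist(v,v')\le1$ then
\[
\|Q_v-Q_{v'}\|_{C^2}+\|I_v-I_{v'}\|_{C^2}=O\bigl(\dist(v,v')/\sqrt\ell\bigr);
\]
\item[(b)] $I_v(y)=1$ unless $y$ locates $v$;
\item[(c)] $I_v(y)=0$ if $\|y-Q_v(\xi)\|\le1/50$ for some $\xi$ with $\|2^{-J}\xi-\psi(v)\|\le2\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The root.} Let $\|a-\psi(v)\|\le3\kappa$. For each vertex $u$ within distance $5\ell$ of $v$, put
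\[
t_u=\Bigl(1-\frac{\|\psi(u)-a\|}{5\kappa}\Bigr)_+,\qquad\pi_u=\frac{t_u^\ell}{\sum_{u'}t_{u'}^\ell}.
\]
A vertex $v_0$ nearest to $v$ satisfies $\|\psi(v_0)-a\|\le4\kappa$, so $t_{v_0}\ge1/5$. If $t_u>0$ then $\|\psi(u)-\psi(v_0)\|<9\kappa$, and \eqref{eq:sep} gives $\dist(u,v_0)<\ell$. Hence $\pi$ is supported on at most $4^\ell$ vertices, all within distance $\ell+1$ of $v$.

On a metric tree, a finitely supported probability measure has a unique barycenter. It lies in the convex hull of the support and is $1$-Lipschitz in the Wasserstein distance $W_1$ \cite[Section~6]{Stu}. Let $\rho_v(a)$ be the barycenter of $\pi$. By H\"older's inequality,
\[
\frac{\sum_ut_u^{\ell-1}}{\sum_ut_u^\ell}\le\frac{4}{(\sum_ut_u^\ell)^{1/\ell}}\le20.
\]
So $a\mapsto\pi$ is $O(\ell)$-Lipschitz in total variation, and $\rho_v$ is $O(\ell^2)$-Lipschitz. If $\dist(v,v')\le1$ and both roots are defined at $a$, the two measures coincide by the bound on their supports. Therefore
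\begin{equation}\label{eq:root}
\rho_v(a)=\rho_{v'}(a).
\end{equation}

\emph{The ancestors.} Write $\rho=\rho_v(a)$ and $s=\dist(\rho,v)$. For $j\in\mathbb Z$, let $z_j$ be the point of the segment $[\rho,v]$ at distance $\min\{j_+R,s\}$ from $\rho$. Define
\[
q_v(a)=\sum_{j\in\mathbb Z}\bigl(1-|s/R-j-2|\bigr)_+\,c(z_j).
\]
The weights sum to one, and the $j$th is nonzero only if $(j+1)R<s<(j+3)R$. So $q_v(a)$ is a convex combination of the labels of at most four vertices, all within distance $3R+1$ of $v$. By \eqref{eq:coh},
\begin{equation}\label{eq:good}
\langle q_v(a),c(u)\rangle\ge0.249\quad\text{for some vertex $u$ with $\dist(u,v)\le4R$.}
\end{equation}
In a tree, moving $\rho$ by $\eta$ moves $s$ and each $z_j$ by at most $\eta$. Hence $q_v$ is $O(\ell^2)$-Lipschitz.

Now fix $a$ and replace $v$ by $v'$ as in \eqref{eq:root}. The segments $[\rho,v]$ and $[\rho,v']$ share an initial piece of length at least $\max\{s,s'\}-1$. So $z_j$ is unchanged whenever its weight is nonzero for $v$ or for $v'$. Only the weights change, and
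\[
\|q_v(a)-q_{v'}(a)\|\le2\dist(v,v')/R.
\]

\emph{Smoothing.} Let $\tilde q_v(a)=\sigma(5-2\|a-\psi(v)\|/\kappa)\,q_v(a)$, extended by zero to $\R^N$. This map is $O(\ell^2)$-Lipschitz and equals $q_v$ within distance $2\kappa$ of $\psi(v)$. Let $\dist(v,v')\le1$. Then $\|\psi(v)-\psi(v')\|\le2\dist(v,v')/\sqrt N\le\kappa/2$, so both roots are defined wherever either cutoff is nonzero. Thus $\sup\|\tilde q_v-\tilde q_{v'}\|=O(\dist(v,v')/\sqrt\ell)$. Put
\[
Q_v(\xi)=\E\,\tilde q_v\bigl(2^{-J}(\xi+Z)\bigr),\qquad Z\sim\mathcal N(0,I_N).
\]
By Gaussian integration by parts, the convolution of a bounded map with $\mathcal N(0,I_N)$ has $C^2$ norm at most an absolute constant times the supremum norm of that map. This proves (a) for $Q_v$. Moreover,
\begin{equation}\label{eq:moll}
\|Q_v(\xi)-\tilde q_v(2^{-J}\xi)\|=O(\ell^22^{-J}\sqrt N)\le1/100.
\end{equation}

\emph{The penalty.} Let $I_v=1-\sigma\circ S_v$, where the sum in
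\[
S_v(y)=\sigma(4-\|y\|^2)\sum_u\sigma\bigl(5-\dist(u,v)/R\bigr)\,\sigma\bigl(10\langle y,c(u)\rangle-1\bigr)
\]
is over vertices. By \eqref{eq:sparse}, at most $k_0$ terms contribute to $S_v$, $S_{v'}$, and their derivatives at any $y$. Hence $\|S_v\|_{C^2}=O(1)$ and $\|S_v-S_{v'}\|_{C^2}=O(\dist(v,v')/R)$, which gives (a) for $I_v$. Part (b) is immediate. In the situation of (c), \eqref{eq:moll} gives $\|y-q_v(2^{-J}\xi)\|\le0.03$. So $\|y\|^2\le3$, and the vertex in \eqref{eq:good} has $\langle y,c(u)\rangle\ge1/5$. Thus $S_v(y)\ge1$.
\end{proof}

\subsection{Privacy analysis}

Let $G_L$ be the graph obtained by subdividing each edge of $G$ into $L$ equal pieces. For $K$-tuples $v,v'$ of vertices of $G_L$, write $v\sim v'$ if $v_k$ and $v'_k$ are adjacent in $G_L$ for every $k$. Then $\dist(v_k,v_k')=1/L$.

\begin{lemma}\label{lem:trace}
Let $\varepsilon\in(0,1]$. Suppose that a randomized map $v\mapsto Y=(Y_1,\dots,Y_K)$ is $(\varepsilon,\varepsilon/\sqrt K)$-DP or $(\alpha,\varepsilon^2)$-RDP for $\sim$. Suppose also that for every $v$, with probability at least $1/2$, $Y_k$ locates $v_k$ for at least $K/2$ indices $k$. Then $L\ge\sqrt K/(384k_0\varepsilon)$.
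\end{lemma}

\begin{proof}
Draw the $v_k$ independently from the stationary law of the simple random walk on $G_L$. Obtain $v'$ by one independent step in each coordinate. By reversibility, $(v,v')$ and $(v',v)$ have the same law. Let $P$ and $P'$ be the laws of $(v,v',Y)$ when $Y$ is computed from $v$ and from $v'$, respectively.

Fix a vertex $u$ of $G$ and suppose $s=\dist(v_k,u)\le10R$. One step changes $s$ by $\pm1/L$. The sign is positive with probability $1/2$ if $s\notin\mathbb Z$, with probability $2/3$ if $s$ is a positive integer, and with probability $1$ if $s=0$. Let
\[
b(s)=s-\{s\}(1-\{s\})/3,
\]
where $\{s\}$ is the fractional part. The expected increment of $b$ equals $1/(3L^2)$ in the first two cases and is larger in the third. Also $b$ is $(4/3)$-Lipschitz and $(s-1)_+\le b(s)\le s$. Define
\[
h(r)=\frac{(8R-r)_+^2}{16R},\qquad
W_k=L\sum_{u\in\mathcal U(Y_k)}\Bigl[h\bigl(b(\dist(v_k,u))\bigr)-h\bigl(b(\dist(v'_k,u))\bigr)\Bigr],
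\]
and $W=\sum_kW_k$. Only vertices within distance $10R$ of $v_k$ contribute to $W_k$, and $h$ is $1$-Lipschitz on $[0,\infty)$. So \eqref{eq:sparse} gives $|W_k|\le2k_0$.

We have $h(r)-h(r')\ge-h'(r)(r'-r)-(r'-r)^2/(16R)$. Here $-h'\ge0$ everywhere, and $-h'(r)\ge3/8$ for $r\le5R$. Under $P$, conditionally on $(v,Y)$, the $W_k$ are independent, and therefore
\[
\E_P[W_k\mid v,Y]\ge\frac{\mathbf 1\{Y_k\text{ locates }v_k\}}{8L}-\frac{k_0}{9RL}.
\]
With $m_0=k_0K/(9RL)$, it follows that
\begin{equation}\label{eq:signal}
\E_P[W\mid v,Y]\ge-m_0,\qquad\E_PW\ge\frac K{32L}-m_0.
\end{equation}

Swapping $v$ and $v'$ negates $W$. Hence the law of $W$ under $P'$ is the law of $-W$ under $P$. In the DP case this gives
\[
\E_PW_+\le e^\varepsilon\,\E_P(-W)_++2k_0K\cdot\varepsilon/\sqrt K.
\]
The conditional variance of $W$ is at most $4k_0^2K$, so $\E_P(-W)_+\le m_0+2k_0\sqrt K$. Since $e^\varepsilon-1\le2\varepsilon\le2$,
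\begin{equation}\label{eq:noise}
\E_PW\le2m_0+6k_0\varepsilon\sqrt K.
\end{equation}
In the RDP case $\mathrm{KL}(P\|P')\le\varepsilon^2$. The variational formula for KL divergence and Hoeffding's lemma give, for $t>0$,
\[
t\,\E_PW\le\varepsilon^2+\log\E_Pe^{-tW}\le\varepsilon^2+tm_0+2k_0^2Kt^2.
\]
Taking $t=\varepsilon/(k_0\sqrt K)$ yields \eqref{eq:noise} again. Finally, $3m_0\le K/(64L)$ because $R$ is large. So \eqref{eq:signal} and \eqref{eq:noise} give $K/(64L)\le6k_0\varepsilon\sqrt K$.
\end{proof}

\subsection{Smooth operator analysis}

The map $Q_v$ expects its input magnified by $2^J$. We perform the magnification in $J$ doublings, storing each intermediate value in a bounded register. This needs a nearly isometric way to curl a large ball into a bounded set.

\begin{lemma}\label{lem:curl}
There are an absolute constant $C_1\ge2$ and a $C^\infty$ map $\Phi:\R^N\to\R^p$, with $p=O(NJ)$, such that for $\|\xi\|\le6\cdot2^J$,
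\[
\|D^k\Phi(\xi)\|\le C_1\quad(0\le k\le3),\qquad\|D\Phi(\xi)^\top D\Phi(\xi)-I\|\le1/20.
\]
\end{lemma}

\begin{proof}
Let $\Phi_0(\xi)$ be the function $\omega\mapsto e^{i\langle\omega,\xi\rangle}$ in $L^2(\mathcal N(0,I_N))$, viewed as a real Hilbert space. Gaussian moment bounds give $\|D^k\Phi_0\|=O(1)$ for $k\le4$, and $\|D\Phi_0(\xi)h\|=\|h\|$. Consider the compact set
\[
\mathcal S=\{D^k\Phi_0(\xi)[h_1,\dots,h_k]:\ 0\le k\le3,\ \|\xi\|\le6\cdot2^J,\ \|h_i\|\le1\}.
\]
It has radius $O(1)$, and its $\eta$-covering number is at most $(O(2^J)/\eta)^{4N}$ for $\eta\le1$. Project it orthogonally onto a finite-dimensional subspace so that no point moves by more than $1/100$. By Dudley's inequality, the image $\mathcal S'$ has $w:=\E\sup_{x\in\mathcal S'}|\langle g,x\rangle|=O(\sqrt{NJ})$, where $g$ is standard Gaussian.

A matrix $A$ with $p$ rows and independent $\mathcal N(0,1/p)$ entries satisfies
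\[
\E\sup_{x\in\mathcal S'}\bigl|\|Ax\|-\|x\|\bigr|=O(w/\sqrt p)
\]
\cite[Theorem~9.1.1]{Ver}. So for a suitable $p=O(NJ)$, some bounded linear map into $\R^p$ changes the norm of every point of $\mathcal S$ by at most $1/50$. Let $\Phi$ be its composition with $\Phi_0$.
\end{proof}

The workspace is $w=(w_0,\dots,w_J)\in\R^N\times(\R^p)^J$. Given $v\in G$, define $\xi_0=w_0$, $e_0=w_0-\psi(v)$, and
\[
e_j=w_j-\Phi(2\xi_{j-1}),\qquad\xi_j=2\xi_{j-1}+D\Phi(2\xi_{j-1})^\top e_j\qquad(1\le j\le J).
\]
Let $r_0=\kappa/C_1$, $r_1=r_0^2/(4T)$, and $\chi_j=\sigma\bigl(2-2r_0^{-2}\sum_{i\le j}\|e_i\|^2\bigr)$. The \emph{targets} are
\[
\Gamma^v_0=\psi(v),\qquad\Gamma^v_j=\chi_{j-1}\Phi(2\xi_{j-1})\quad(1\le j\le J),\qquad\Gamma^v_{J+1}=\chi_JQ_v(\xi_J).
\]
Each $\Gamma^v_j$ is a $C^\infty$ function of $w_0,\dots,w_{j-1}$ only.

\begin{lemma}\label{lem:targets}
The following statements hold.
\begin{itemize}
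\item[(a)] $\|\Gamma_j^v\|\le C_1$ and $\|\Gamma_j^v\|_{C^2}\lesssim1$. If $\dist(v,v')\le1$, then $\|\Gamma^v_j-\Gamma^{v'}_j\|_{C^2}\lesssim\dist(v,v')/\sqrt\ell$.
\item[(b)] Write $w_{J+1}=y\in\R^m$. If $\|w_j-\Gamma^v_j\|^2\le2r_1$ for all $0\le j\le J+1$, then $I_v(y)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
On the support of $\chi_j$ we have $\|w_0\|\le2$ and $\|e_i\|\le r_0$ for $i\le j$. There, induction on $i$ gives
\begin{equation}\label{eq:track}
\|2^{-i}\xi_i-w_0\|\le(1-2^{-i})C_1r_0\le\kappa\qquad(i\le j),
\end{equation}
and in particular every $2\xi_i$ lies in the ball of Lemma~\ref{lem:curl}.

(a) Work on the support of $\chi_j$, and view $\xi_i$ as a function of $(\xi_{i-1},w_i)$. Its first and second derivatives are $O(1)$. Its partial derivative in $\xi_{i-1}$ is
\[
2(I-D\Phi^\top D\Phi)+2\langle D^2\Phi,e_i\rangle,
\]
which has norm at most $1/10+2\kappa\le1/2$. For derivatives with respect to $w$, the chain rule gives
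\[
\|D\xi_i\|\le\tfrac12\|D\xi_{i-1}\|+O(1),\qquad\|D^2\xi_i\|\le\tfrac12\|D^2\xi_{i-1}\|+O\bigl(1+\|D\xi_{i-1}\|^2\bigr).
\]
So the first two derivatives of $\xi_i$ and $e_i$ are $O(1)$ for all $i\le j$. Hence $\|\chi_j\|_{C^2}\lesssim1$, and the first two claims follow.

The $\xi_i$, and the $e_i$ with $i\ge1$, do not depend on $v$. Thus $\chi_j$ depends on $v$ only through the term $\|w_0-\psi(v)\|^2$. Differentiating along the segment from $\psi(v)$ to $\psi(v')$, on which the same bounds hold, gives $\|\chi_j^v-\chi_j^{v'}\|_{C^2}\lesssim\|\psi(v)-\psi(v')\|$. Together with Lemma~\ref{lem:pointer}(a), this proves the last claim.

(b) By induction on $j\le J$, we have $e_j=w_j-\Gamma^v_j$ and $\sum_{i\le j}\|e_i\|^2\le r_0^2/2$, so $\chi_j=1$. Then \eqref{eq:track} gives $\|2^{-J}\xi_J-\psi(v)\|\le2\kappa$, while $\|y-Q_v(\xi_J)\|\le r_0\le1/50$. Apply Lemma~\ref{lem:pointer}(c).
\end{proof}

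\subsection{The hard objective}

Let $12\le K\le\sqrt\ell$ and $v\in G^K$. A model is $x=(t,w,y_1,\dots,y_K)$, with clock $t\in\R$, workspace $w$, and slots $y_k\in\R^m$. Its dimension is $O(\ell J^2)$. Slot $k$ has \emph{local time} $s_k=(t-kT)\bmod KT$. Exactly one slot has $s_k\in[0,T)$, and we call it \emph{active}.

\step{Writing} Let $B=(2C_1+1)^2$, and define
\[
r(s)=(B+2)(1-\sigma(s))+r_1\sigma(s),\qquad U(s,z)=\sigma(B+2-z)\,\sigma\Bigl(\frac{z-r(s)}{r_1}\Bigr).
\]
Then $U(s,\cdot)=0$ for $s\le0$, and $U(s,\cdot)$ does not depend on $s$ for $s\ge1$. With $w_{J+1}$ standing for $y_k$, put
\[
A_k=\sum_{j=0}^{J+1}U\bigl(s_k-j,\ \|w_j-\Gamma_j^{v_k}\|^2\bigr).
\]
During local time $[j,j+1]$, this term closes a wall around the target of register $j$.

\step{Schedules} We use three smooth functions on $[0,KT]$. Write $a(s)=1+\min\{s,KT-s\}$.
\begin{itemize}
\item $\mu(s)=\sigma(s-T+1)$.
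\item $\beta=\mu$ on $[0,T]$. On $[T,KT]$, $\beta$ is nonincreasing, vanishes near $KT$, and has $|\beta'|+|\beta''|=O(1/K)$. On $[2T,(K-1)T]$, it has $\beta'\le-1/(KT)$.
\item $\lambda(s)=1+\sigma(s-T)\,\sigma(KT-1-s)\sqrt{KT\sin(\pi s/(KT))}$. Thus $\lambda=1$ on $[0,T]$, and $1/\lambda+|\lambda'|\lesssim a^{-1/2}$ and $|\lambda''|\lesssim a^{-3/2}$.
\end{itemize}
A subscript $k$ denotes evaluation at $s_k$. Since the local times are spaced $T$ apart,
\begin{equation}\label{eq:harm}
\sum_k1/a_k\lesssim1.
\end{equation}

\step{Definition} Let $\zeta(s)=\int_{-\infty}^s\sigma$. Define $H_v=P_v+MV$, where
\begin{align*}
P_v(x)&=\sum_{k=1}^K\Bigl[(1-\mu_k)A_k+\beta_kI_{v_k}(y_k/\lambda_k)\Bigr],\\
V(x)&=\sum_{j=0}^J\zeta(\|w_j\|-C_1)+\sum_{k=1}^K\zeta(\|y_k\|-C_1\lambda_k),
\end{align*}
and $M=1+\sup_{v,x}\|\nabla P_v(x)\|$. Each summand of $P_v$ vanishes to infinite order at both ends of its period, and $\lambda=1$ near both ends. So $H_v$ is $C^\infty$, nonnegative, and periodic in $t$.

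\begin{lemma}\label{lem:bounds}
We have $H_v(0)\lesssim K$, $\|\nabla H_v\|\lesssim\sqrt K$, and $\|\nabla^2H_v\|\lesssim1$. If $\dist(v_k,v_k')\le1/L\le1$ for all $k$, then the gradient and Hessian of $H_v-H_{v'}$ have norm $\lesssim1/(L\sqrt\ell)$.
\end{lemma}

\begin{proof}
The factor $1-\mu_k$ vanishes unless $k$ is active. So $H_v(0)\le K+T$. The map $(s,e)\mapsto U(s,\|e\|^2)$ has derivatives $\lesssim1$ up to order three. By Lemma~\ref{lem:targets}(a), the function $\sum_k(1-\mu_k)A_k$ therefore has $C^2$ norm $\lesssim1$, and it changes by $\lesssim1/(L\sqrt\ell)$ in $C^2$ norm when $v$ is replaced by $v'$.

Next, suppose that functions $f_k$ satisfy $\|f_k\|_{C^2}\le\eta$ and are constant outside the ball of radius $2$. Then $g_k=\beta_kf_k(y_k/\lambda_k)$ satisfies
\[
\|\nabla_{y_k}g_k\|+\|\partial_t\nabla_{y_k}g_k\|\lesssim\eta a_k^{-1/2},\qquad|\partial_tg_k|+|\partial_t^2g_k|+\|\nabla^2_{y_k}g_k\|\lesssim\eta/a_k.
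\]
The slots occupy orthogonal blocks. So by \eqref{eq:harm}, $\sum_kg_k$ has gradient and Hessian $\lesssim\eta$. Apply this with $f_k=I_{v_k}$ and with $f_k=I_{v_k}-I_{v'_k}$, using Lemma~\ref{lem:pointer}(a). It follows that $P_v$ has gradient and Hessian $\lesssim1$, so $M\lesssim1$. It also follows that $H_v-H_{v'}=P_v-P_{v'}$ obeys the stated bound.

Each summand of $V$ has first and second derivatives $O(1)$ in its own block. For slot $k$, the derivatives $\partial_t$ and $\partial_t\nabla_{y_k}$ are $\lesssim a_k^{-1/2}$, and $\partial_t^2$ is $\lesssim1/a_k$. By \eqref{eq:harm}, $\|\nabla V\|\lesssim\sqrt K$ and $\|\nabla^2V\|\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:stat}
If $y_k/\lambda_k$ fails to locate $v_k$ for at least $K/2$ indices $k$, then $\|\nabla H_v(x)\|\gtrsim1$.
\end{lemma}

\begin{proof}
Let $g=\|\nabla H_v(x)\|$. We may assume $g<1$. We bound the contribution of each slot to $\partial_tH_v$.

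\emph{The active slot $k$.} Here $\lambda_k=1$ and $\lambda_k'=0$. Write $w_{J+1}=y_k$ and $z_j=\|w_j-\Gamma_j^{v_k}\|^2$. Every $w_j$ has norm at most $C_1+1$, since otherwise $\|\nabla_{w_j}H_v\|\ge M-(M-1)=1$. Hence $z_j\le B$, and the first factor of $U$ is locally equal to $1$.

Suppose first that $s_k\in[j,j+1)$ with $0\le j\le J+1$. Then $\mu_k=\beta_k=0$. The terms of $A_k$ with index above $j$ vanish. Those with index below $j$ have zero derivative in $t$ and in $w_j$. Put $\nu=r_1^{-1}\sigma'\bigl((z_j-r(s_k-j))/r_1\bigr)\ge0$. The slot contributes $|r'(s_k-j)|\,\nu$ to $\partial_tH_v$, and
\[
\nabla_{w_j}H_v=2\nu\,(w_j-\Gamma_j^{v_k})+M\nabla_{w_j}V.
\]
The last vector is a nonnegative multiple of $w_j$, and it vanishes unless $\|w_j\|>C_1\ge\|\Gamma_j^{v_k}\|$. Its inner product with $w_j-\Gamma_j^{v_k}$ is thus nonnegative, so $2\nu\sqrt{z_j}\le g$. If $\nu>0$ then $z_j\ge r_1$. Hence the contribution is $\lesssim g$.

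Suppose instead that $s_k\in[T-1,T)$. The contribution is $\mu'_k\,(I_{v_k}(y_k)-A_k)$, where $A_k=\sum_j\sigma(z_j/r_1-1)$. If $A_k<1$, then every $z_j<2r_1$, and Lemma~\ref{lem:targets}(b) gives $I_{v_k}(y_k)=0$. Otherwise $A_k\ge1\ge I_{v_k}(y_k)$. In both cases the contribution is at most $0$.

\emph{An inactive slot $k$.} The terms of $H_v$ that involve this slot are
\[
\beta_kI_{v_k}(y_k/\lambda_k)+M\zeta(\|y_k\|-C_1\lambda_k).
\]
Their derivative in $t$ is $\beta'_kI_{v_k}(y_k/\lambda_k)$ plus a remainder. If $\|y_k\|\le2\lambda_k$, the second term has zero derivatives, and the remainder is $-(\lambda'_k/\lambda_k)\langle\nabla_{y_k}H_v,y_k\rangle$. If $\|y_k\|>2\lambda_k$, then $I_{v_k}$ is locally constant, and the remainder is $-C_1\lambda'_k\|\nabla_{y_k}H_v\|$. In both cases its size is at most $C_1|\lambda_k'|\,\|\nabla_{y_k}H_v\|$. By Cauchy--Schwarz and \eqref{eq:harm}, these sizes sum to $\lesssim g$.

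\emph{Conclusion.} Every inactive slot has $\beta'_k\le0$, and all but three slots have $\beta'_k\le-1/(KT)$. By Lemma~\ref{lem:pointer}(b), at least $K/2-3\ge K/4$ of the latter have $I_{v_k}(y_k/\lambda_k)=1$. Therefore
\[
-g\le\partial_tH_v(x)\le-\frac1{4T}+J^{O(1)}g,
\]
which gives $g\gtrsim1$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Take $\ell=\lfloor d/\log^3d\rfloor$. For large $C$, the model fits in $\R^d$ and $K\le\sqrt\ell$. We let $H_v$ ignore the unused coordinates. Take $L=\lfloor\sqrt K/(400k_0\varepsilon)\rfloor$, which is at least $1$ when $K_0$ is large. Let $v$ range over the $K$-tuples of vertices of $G_L$, with the relation $\sim$ of Lemma~\ref{lem:trace}.

Multiply $H_v$ by a factor $J^{O(1)}$ so that the conclusion of Lemma~\ref{lem:stat} reads $\|\nabla H_v(x)\|>1$. Parts (a) and (b) then follow from Lemma~\ref{lem:bounds}. If (c) failed for some map $v\mapsto X_v$, we could extract $Y_k=y_k/\lambda_k$ from $X_v$. This post-processing does not depend on $v$. The resulting map would satisfy the hypotheses of Lemma~\ref{lem:trace}, contradicting the choice of $L$.
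\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\Lambda$ be as in Proposition~\ref{prop}, and choose
\begin{align*}
\text{in case (a):}\quad&K=\lfloor\min\{\theta^{-1},\sqrt d/\Lambda\}\rfloor,\quad s=\theta\sqrt K;\\
\text{in case (b):}\quad&K=\lfloor\min\{\theta^{-2/3},\sqrt d/\Lambda\}\rfloor,\quad s=1.
\end{align*}
When the constant in the theorem is large, $K\ge K_0$. Also $\sqrt K\le1/\theta\le n\varepsilon$, so $1/n\le\varepsilon/\sqrt K$. Set
\[
\gamma=\theta\sqrt K/\Lambda,\qquad F_v(x)=\gamma s\,H_v(x/s).
\]
By Proposition~\ref{prop}(a),
\[
F_v(0)-\inf F_v\le s\theta K^{3/2},\qquad\|\nabla F_v\|\le\theta K,\qquad\|\nabla^2F_v\|\le\theta\sqrt K/s.
\]
All three bounds are at most $1$ in both cases, so (A1) holds. For $v\sim v'$, Proposition~\ref{prop}(b) gives $\|\nabla F_v-\nabla F_{v'}\|\le1/n$ and $\|\nabla^2F_v-\nabla^2F_{v'}\|\le1/(sn)$. So $F_v$ and $F_{v'}$ are neighbors of the required kind.

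Apply Proposition~\ref{prop}(c) to $X_v=\mathcal M(F_v)/s$. For some $v$, we get $\|\nabla F_v(\mathcal M(F_v))\|>\gamma$ with probability greater than $1/2$. Substituting $K$ into $\gamma$ gives the two bounds.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $\mathcal M(F)$ be the output of the algorithm on the dataset $(F,\dots,F)$. For first-order neighbors $F$ and $F'$, replace the last loss by $F+n(F'-F)$. This loss is $2$-Lipschitz, and it has a $2$-Lipschitz gradient if (A3) also holds. The new dataset has empirical risk $F'$. Since the algorithm is risk-based, its output on that dataset has the law of $\mathcal M(F')$. Hence $\mathcal M$ is $\varepsilon$-private for the corresponding neighbor relation, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Parameter choices for the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
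A Gaussian mechanism with sensitivity $\Delta$ and standard deviation $s$ is $(\alpha,\alpha\Delta^2/(2s^2))$-RDP, and these costs add under adaptive composition \cite{Mir}. By (A2), each of the $K$ refreshes costs $\alpha\varepsilon^2/(2K)$. By (A3), each other step has sensitivity at most $\|X_t-X_{t-1}\|/n$ given the past, and costs at most $\alpha\varepsilon^2/(2qK)$. Such steps do not occur when $q=1$. The total is at most $\alpha\varepsilon^2$.

Let $e_t=g_t-\nabla F(X_t)$. Smoothness gives
\[
F(X_{t+1})\le F(X_t)-\tfrac14\|\nabla F(X_t)\|^2-\tfrac18\|g_t\|^2+\tfrac14\|e_t\|^2.
\]
Within a phase, $e_t$ is a sum of martingale differences. Since $\|X_{t+1}-X_t\|^2=\|g_t\|^2/4$,
\[
\sum_t\E\|e_t\|^2\le qK^2\theta^2+\frac{(q-1)qK\theta^2}4\sum_t\E\|g_t\|^2.
\]
Both parameter choices have $(q-1)qK\theta^2\le1$. Summing the descent inequality and using (A1) therefore yields
\[
\E\|\nabla F(X_\tau)\|^2\le\frac4{qK}+K\theta^2.
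\]
This is at most $6\theta$ in case (a) and at most $17\theta^{4/3}$ in case (b).
\end{proof}

\end{document}
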